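# Unbounded Asymmetries in Adversarial Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacking a classifier takes one existential query, and the Counter-Attack (CA) defense of Marro and Lombardi answers with one query of its own. We study how deeply such queries must be nested to defend a task that can be defended almost perfectly. The defender is given exact attacks, unlimited training time and black-box access to an exact generator of the data. For every $L_p$ norm we construct two-class tasks in dimension $d$ on which $O(d)$ levels of nested attacks reach robust accuracy $1-2^{-d^\gamma}$, where $\gamma>0$ is an absolute constant. On the same tasks, every defense with $d^\gamma$ levels and size $2^{d^\gamma}$ stays within $2^{-d^\gamma}$ of chance, even if it may flag its inputs. In this model, the asymmetry between attacking and defending therefore exceeds every fixed level of the polynomial hierarchy. The proof uses no complexity assumption. It also gives a circuit depth lower bound for approximating minimum vertex cover.

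# 1 Introduction

Classifiers are increasingly used on inputs that an opponent can modify. Most defenses against such modifications last only until an attack is designed with the defense in mind.

Marro [12] and Marro and Lombardi [13] explain this pattern through an asymmetry: attacking a ReLU network is $NP$-complete, while choosing robust parameters for it is $\Sigma_2^P$-complete. They propose to avoid the asymmetry by working at inference time. Their Counter-Attack method runs an attack on each input and flags the input if the attack succeeds.

This leaves open how large the asymmetry is. The $\Sigma_2^P$ bound concerns a prescribed family of models, which the defender could abandon. CA, in turn, is only useful if its underlying model is already robust on most genuine inputs. Suppose that exact attacks were free and that the data distribution were known. Would a bounded number of nested counter-attacks then suffice to build a good defense?

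We prove that the answer is no when the distribution is available through a black-box generator. The required depth of nesting is polynomial in the input dimension $d$:

- $O(d)$ levels always come within a constant factor of the optimal robust error, if the generator uses $O(d)$ random bits;
- $d^{\Omega(1)}$ levels can be necessary to do noticeably better than a constant classifier, even when the optimal error is $2^{-d^{\Omega(1)}}$.

The lower bound holds for two classes, for every $L_p$ norm and for any architecture or training procedure. To our knowledge, it is the first lower bound for robust classification against an unbounded number of levels.

# 2 Preliminaries

## 2.1 Background and Related Work

### 2.1.1 Complexity of Defenses

Katz et al. [8] showed that finding a violation of a linear property of a ReLU network is $NP$-complete. The results of [12, 13] and, more recently, of Wurm [20] classify further problems about a given network or architecture. Bubeck et al. [3] and Degwekar et al. [5] construct tasks on which efficient learners or efficient classifiers cannot be robust. Those results do not cover a defender that can run exact attacks on a generator of the data.

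### 2.1.2 Optimal Robust Classifiers

The optimal robust error is determined by the graph that joins confusable examples [2, 4]. An optimal classifier discards a minimum vertex cover of this graph and uses the nearest remaining example [21]. Tramèr [19] showed that, computation aside, flagging attacks at radius $2\varepsilon$ is equivalent to classifying them at radius $\varepsilon$. We measure the computation that these characterizations require.

### 2.1.3 Local Algorithms and Circuits

Kuhn, Moscibroda and Wattenhofer [11] proved that vertex cover cannot be approximated in few rounds of local communication. Behnezhad, Roghani and Rubinstein [1] proved query lower bounds for matching. Our random graph borrows two ideas from [1]: a layered structure whose important edges are rare, and a small set of misleading vertices. Neither lower bound applies to exact attacks, since a single attack can inspect exponentially many examples anywhere in the space.

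We instead use the correspondence between quantifiers and circuit depth [6]. Our switching lemma adapts that of Håstad [7], using projections as in [16] and a probabilistic form of Razborov's encoding argument as in [9]. The view of broadcasting on a tree as a sequence of restrictions is due to Moitra, Mossel and Sandon [14]. The comparison between a block model and a tree follows [15].

## 2.2 Formalization

Let $X=\{0,\dots,4\}^d$, fix $p\in[1,\infty]$, and let $B(x,\varepsilon)=\{z\in X:\|z-x\|_p\le\varepsilon\}$.

**Definition 1** (Task). *A task consists of a radius $\varepsilon$ and a generator $G:\{0,1\}^m\to X\times\{0,1\}$. A genuine example is $(x,y)=G(\omega)$ for a uniformly random seed $\omega$.*

**Definition 2** (Robust Accuracy). *A classifier $f:X\to\{0,1,\star\}$, where $\star$ denotes a flag, succeeds on $(x,y)$:*

- *Under the plain criterion, if $f(z)=y$ for all $z\in B(x,\varepsilon)$;*
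- *Under the flagging criterion, if $f(x)=y$ and $f(z)\in\{y,\star\}$ for all $z\in B(x,2\varepsilon)$.*

*Its robust accuracy is the probability that it succeeds on a genuine example. We write $\mathrm{OPT}$ for the smallest failure probability of any classifier.*

**Definition 3** (Conflict). *Two seeds conflict if their labels differ and their $\varepsilon$-balls meet (plain criterion), or if their labels differ and their inputs are within distance $2\varepsilon$ (flagging criterion).*

Under either criterion, the set of seeds on which a classifier succeeds is conflict-free.

**Definition 4** (Defense). *A defense is a list of Boolean circuits, the last of which computes a classifier. Besides the usual gates, each circuit may contain:*

- *Generator gates, which compute $G$;*
- *Attack gates, which compute $x\mapsto[\exists z.\ g(x,z)=1]$ for an earlier circuit $g$ of the list.*

*A circuit without attack gates has level 0. Any other circuit has level one more than the largest level of a circuit that it attacks. The level of the defense is that of its last circuit, and its size is the total number of wires.*

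The string $z$ may be empty, so a circuit can also call an earlier one. By the reduction in [12], a general attack gate can be realized as an exact attack on a model built from $g$.

A fixed-precision ReLU network has level 0, and exact CA has level 1. Exact projection onto the range of the generator, an idealized form of Defense-GAN [17], also has level 1. A defense may depend arbitrarily on the task, which models unlimited training time.

# 3 The Nesting Asymmetry

**Asymmetry** (Nesting Asymmetry). *An optimal attack needs a constant number of levels beyond its target, while a useful defense may need polynomially many levels beyond the generator.*

The following theorem makes this precise.

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every $p\in[1,\infty]$ and infinitely many $d$, there is a task with $m\le d$ and two equally likely classes such that, under both criteria:*

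1. *The label of a genuine example is determined by its first two coordinates;*
2. *A defense of level $O(d)$ and size $\mathrm{poly}(d)$ has robust accuracy at least $1-2^{-d^\gamma}$;*
3. *Every defense of level at most $d^\gamma$ and size at most $2^{d^\gamma}$ has robust accuracy at most $\frac12+2^{-d^\gamma}$.*

If a task has no conflicts, one level suffices: the defense searches for a genuine example near its input. The difficulty in Theorem 1 thus comes entirely from an exponentially small fraction of the examples, which must be recognized and discarded.

Our task encodes tuples of vertices of a random graph. The graph consists of two *sheets*, each a sequence of equally large groups. The sheets are marked at their bottom ends and are otherwise connected only through a few vertices. The attacker can move every vertex one group along the line that descends the first sheet and climbs the second. This empties the top group of the first sheet and doubles the top group of the second. The resulting tuple is statistically very unusual, so an optimal classifier discards it. However, a shallow defense cannot tell the two top groups apart, and so it cannot distinguish this tuple from a typical one.

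The generator that we construct has an exponentially long description, and the defense accesses it through its gates. An unconditional version for generators of polynomial size would imply $PSPACE\not\subseteq P/\mathrm{poly}$, because the defense of Section 4 runs in polynomial space.

# 4 Iterated Counter-Attack

We first describe the defense used in item 2. It runs a standard primal-dual algorithm for vertex cover (see [10, 11]) on the seeds.

We use approximate counting [18] in its relativized form. Suppose that a level-$k$ circuit decides membership in sets $Y_x\subseteq\{0,1\}^\ell$. Then a circuit of level $k+O(1)$ and additional size $\mathrm{poly}(\ell,|x|)$, given $x$ and a positive integer $\theta$, accepts if $|Y_x|\ge\theta$ and rejects if $|Y_x|\le\theta/2$.

**Definition 5** (Iterated Counter-Attack). *Let $A_0$ be the set of all seeds. In round $i=0,\dots,m$:*

- *Each conflicting pair has weight $2^{j-m}$, where $j\le i$ is the largest index such that both seeds lie in $A_j$;*
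- *The load of a seed is the total weight of its conflicts;*
- *$A_{i+1}\subseteq A_i$ is obtained by a test that drops each seed of load at least 1 and keeps each seed of load at most $\frac12$.*

*On input $z$, the defense outputs the label of a seed in $A_{m+1}$ whose input is within distance $\varepsilon$ of $z$ (plain criterion) or equal to $z$ (flagging criterion). If there is no such seed, it outputs $\star$.*

## 4.1 Properties

**Theorem 2.** *On every task, Iterated Counter-Attack has level $O(m)$, size $\mathrm{poly}(m,d)$ and robust accuracy at least $1-8\,\mathrm{OPT}$.*

*Proof.* The load of $\omega$ in round $i$, multiplied by $2^m$, counts the pairs $(\omega',c)$ such that $\omega'$ conflicts with $\omega$ and $1\le c\le 2^j$ for some $j\le i$ with $\omega,\omega'\in A_j$. Each round therefore adds $O(1)$ levels and polynomial size.

A conflict inside $A_m$ has weight 1, so $A_{m+1}$ is conflict-free. Hence the defense succeeds on every seed in $A_{m+1}$.

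Loads are initially at most 1. The load of a kept seed is below 1 and at most doubles in the next round, while the load of a dropped seed never changes again. All final loads are thus at most 2.

The $2^m\mathrm{OPT}$ seeds on which an optimal classifier fails meet every conflict. The total weight is therefore at most $2\cdot2^m\mathrm{OPT}$, and the total load is at most twice this amount. Each dropped seed has load above $\frac12$, so at most $8\cdot 2^m\mathrm{OPT}$ seeds are dropped. □

# 5 Complexity Analysis

We establish the lower bound in three steps:

- Shallow circuits cannot recover a bit that is broadcast down a noisy tree;
- Shallow circuits cannot tell the two sheets of our random graph apart;
- A good defense would tell them apart.

## 5.1 Preliminaries

An *$(r,w)$-circuit* has depth at most $r$ and at most $2^w$ gates, where $w\ge2$ is an integer. Its gates are AND and OR gates of unbounded fan-in, and negations are free. A *$w$-DNF* is a disjunction of terms with at most $w$ literals each. Logarithms are in base 2.

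## 5.2 Shallow Circuits Cannot Recover a Broadcast Bit

### 5.2.1 Definition of Broadcast Trees

In a *broadcast tree*, the root holds a bit and every other node $v$ has nonnegative weights $\kappa,\kappa_0,\kappa_1$, not all zero. Each such node independently draws one of the instructions "copy the parent's bit", "take 0" and "take 1", with probabilities proportional to these weights.

Let $\theta_x(v)=\kappa/(\kappa+\kappa_x)$, or 0 if $\kappa=0$. This is the probability that $v$ copied, given that it and its parent both hold $x$. The *retention* of a downward path is
$$\max_{x\in\{0,1\}}\prod_v\theta_x(v),$$
where the product omits the top node.

A *sequence of cuts* consists of antichains $V_0=\{\text{root}\},V_1,\dots,V_{r+1}$ such that each node of $V_i$ has a proper ancestor in $V_{i-1}$. Let $\rho_i$ bound the retention of every path from $V_{i-1}$ to $V_i$.

**Theorem 3.** *Let $C$ be an $(r,w)$-circuit, each of whose inputs is a function of at most two bits of $V_{r+1}$. If $\rho_i\le 1/(64w)$ for all $i$, then the acceptance probabilities of $C$ for the two values of the root bit differ by at most $2\cdot4^{-w}+16w\rho_1$.*

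### 5.2.2 Switching

The instructions between $V_{i-1}$ and $V_i$ define a substitution. A variable of $V_i$ is *live* if its whole path copies, in which case it is replaced by the variable of its ancestor in $V_{i-1}$. Every other variable is replaced by a constant. The nodes between the two cuts that descend from one node of $V_{i-1}$ form a *block*.

**Lemma 3.1.** *Let $F$ be a $w$-DNF over $V_i$ and let $j\ge1$. After the substitution, $F$ has decision tree depth at least $j$ with probability at most $2(8w\rho_i)^j$.*

*Proof.* Consider the following decision tree for the substituted formula. It takes the first term that is not identically false under the answers received so far. It stops if there is no such term or if this term is identically true. Otherwise it queries all unassigned variables of the term and repeats.

Suppose that this tree has depth at least $j$. Fix a path that has made $j'\ge j$ queries at the end of some term. We record three items for each query:

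- The position, in the original term, of a live variable that maps to the queried variable;
- The answer on the path;
- Whether this is the last query for the term.

There are at most $(4w)^{j'}$ such records.

Now draw a uniform assignment $x$ to $V_{i-1}$, independently of the instructions, and let $y$ be the induced assignment to $V_i$. With probability $2^{-j'}$, $x$ gives each queried variable the value required by the term for which it was queried. In this case we say that $x$ *matches*.

Given a record, a decoder proceeds as follows. It finds the first term satisfied by its current string, which is initially $y$. It tests whether the variables at the recorded positions for this term are live. It fails if there is no such term or variable, if a variable is not live, or if a block is tested twice. It then reads the instructions in the tested blocks, recomputes those blocks with the recorded answers in place of $x$, and continues.

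If $x$ matches, the decoder passes all $j'$ tests on the correct record. Indeed, its current string is always induced by an assignment that extends the answers received so far. Earlier terms are therefore false, while the current term is true.

For a fixed record, on the other hand, condition on $x$ and on the bits of all nodes between the cuts. The instructions remain independent. A node with the same bit $b$ as its parent has copied with probability $\theta_b(v)$, and any other node has not copied. Each test concerns a new block, so it succeeds with probability at most $\rho_i$, whatever the decoder has read before.

The probability that the chosen path has $j'$ queries is thus at most $2^{j'}(4w)^{j'}\rho_i^{j'}$. Summing over $j'\ge j$ proves the lemma. □

### 5.2.3 Proof of Theorem 3

We apply the substitutions from $V_{r+1}$ upwards, maintaining that after $i$ of them every gate of height at most $i$ has decision tree depth at most $w$. This holds initially for the inputs, and substitutions do not increase decision tree depth.

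A gate of the next height is a $w$-DNF or the negation of one. By Lemma 3.1, it violates the invariant with probability at most $2\cdot8^{-w}$. The total failure probability is therefore at most $2\cdot4^{-w}$.

After $r$ substitutions the output is a $w$-DNF over $V_1$. By Lemma 3.1 with $j=1$, the last substitution makes it constant except with probability $16w\rho_1$. A constant output does not depend on the root bit. □

## 5.3 Shallow Circuits Cannot Tell the Sheets Apart

### 5.3.1 Definition of the Random Graph

Let $L$ be a sufficiently large integer, and set
$$t=L^4,\qquad K=3L^{15},\qquad R=LK,\qquad n=L^{17},\qquad N=2^n.$$

**Types.** For each *rank* $j\in\{0,\dots,L\}$ and *sheet* $\sigma\in\{0,1\}$, there is an *ordinary* type $o_{j,\sigma}$ of weight 1 and a *hub* type $h_{j,\sigma}$ of weight $L^{-2}$. We call these two types *twins*. Let $\pi(a)=q\cdot\mathrm{wt}(a)$ be the corresponding probability distribution, so that $\frac1{3L}\le q\le\frac1{2L}$.

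**Affinities.** The symmetric function $W(a,b)$ is the sum of five terms:

- *Ladder:* $L^4$ if $a$ and $b$ are in the same sheet, their ranks differ by one, and the lower one is ordinary;
- *Hub:* $6L^6$ if $a$ is a hub whose rank is at most that of $b$, plus $6L^6$ if the same holds with $a$ and $b$ exchanged;
- *Noise:* $L^{-3}$;
- *Block:* $L^8$ if $a$ and $b$ have the same rank and sheet;
- *Padding:* $P_a/\mathrm{wt}(a)$ if $a=b$.

Let $D_a$ be the vector with entries $D_a(b)=W(a,b)\,\mathrm{wt}(b)$. The first three terms contribute at most $L^8$ to $\sum_bD_a(b)$, and the block term contributes $(1+L^{-2})L^8$. We can therefore choose $P_a\in[0,L^8]$ so that, for every $a$,
$$\sum_bD_a(b)=\Delta:=(2+L^{-2})L^8. \tag{5.1}$$

**Graph.** Each of $N$ vertices $u$ receives an independent type $\tau(u)\sim\pi$. Each pair $uv$ is then an edge independently with probability $W(\tau(u),\tau(v))/(qN)$, which is at most $L^{12}/N$. A vertex of type $o_{0,\sigma}$ has *mark* $\sigma$, and all other vertices are unmarked. We write $\Gamma$ for the adjacency matrix together with the marks. The types are not part of $\Gamma$.

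We call $(r,w)$ *shallow* if $w\ge L$ and $(r+1)\log w\le L/4$.

**Theorem 4.** *Let $(r,w)$ be shallow and let $C$ be an $(r,w)$-circuit with input $\Gamma$. Fix a vertex $v$, and prescribe the types of at most $t$ other vertices. Then*
$$\bigl|\Pr[C=1\mid\tau(v)=o_{L,0}]-\Pr[C=1\mid\tau(v)=o_{L,1}]\bigr|\le2^{-L/5}.$$

### 5.3.2 Reduction to a Tree

Call a tree $T$ *admissible* if it is rooted at $v$, has depth at most $R$, has at most $N^{1/10}$ vertices, and avoids the prescribed vertices. Its *interior* $I$ is the set of its nodes of depth less than $R$. For a type $a$, define the law $\Pr_{T,a}$ as follows:

- The root has type $a$, and each child of a node of type $b$ independently draws its type from $D_b/\Delta$;
- Vertices outside $T$ receive their types as before;
- The edges meeting $I$ are exactly those of $T$, and all other pairs are sampled as before.

**Lemma 4.1.** *There are weights $\lambda(T)\ge0$ on the admissible trees, of sum at most 2, such that for every type $a$ and event $E$,*
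$$\Pr[E\mid\tau(v)=a]=\sum_T\lambda(T)\Pr\nolimits_{T,a}[E]+O(N^{-1/20}).$$

*Proof.* Explore, in breadth-first order, the edges that meet a vertex at distance less than $R$ from $v$. The expected number of vertices reached is at most $2L^{12R}\le N^{1/20}$. While at most $N^{1/10}$ vertices have been reached, the probability of closing a cycle or reaching a prescribed vertex is at most $(N^{1/10}+t)^2L^{12}/N$. Hence the explored edges form an admissible tree except with probability $O(N^{-1/20})$.

Call $\tau$ *balanced* if each type $b$ occurs $\pi(b)N\pm N^{2/3}$ times. By Chebyshev's inequality, this fails with probability $O(LN^{-1/3})$, both in the random graph and under each $\Pr_{T,a}$.

We have $\pi(c)W(b,c)/q=D_b(c)$. The probability of exploring $T$ and having types $\tau$ therefore equals
$$\Pr\nolimits_{T,a}[\tau]\cdot(\Delta/N)^{|T|-1}\cdot\prod_{uu'}\Bigl(1-\frac{W(\tau(u),\tau(u'))}{qN}\Bigr),$$
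where the product is over the pairs that meet $I$ and are not edges of $T$. For balanced $\tau$, Equation (5.1) shows that the logarithm of this product is
$$-\Delta|I|+O\bigl(|T|L^{13}N^{-1/3}+|T|^2L^{24}/N\bigr)=-\Delta|I|+O(N^{-1/5}).$$

Set $\lambda(T)=(\Delta/N)^{|T|-1}e^{-\Delta|I|}$. The unexplored pairs have the same conditional law in both experiments. Thus the two measures agree up to a factor $1+O(N^{-1/5})$ on admissible trees with balanced types. Summing over all these outcomes gives $\sum_T\lambda(T)\le2$, and summing over those in $E$ gives the claim. □

### 5.3.3 Splitting a Pair of Types

We now turn the types on $T$ into a broadcast tree. A *splitting* of a pair of types $(a_0,a_1)$ is a list of *bundles* $(b_0,b_1;\kappa,\kappa_0,\kappa_1)$, with nonnegative weights, such that
$$D_{a_x}=\sum_{\text{bundles}}\bigl(\kappa\,\mathbf e_{b_x}+\kappa_0\,\mathbf e_{b_0}+\kappa_1\,\mathbf e_{b_1}\bigr)\qquad\text{for }x=0,1. \tag{5.2}$$
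Here $\mathbf e_b$ is the unit vector of type $b$. A bundle is *frozen* if $b_0=b_1$. The rank of a pair or bundle is the smaller of its two ranks, and $\theta_x$ is defined as in Section 5.2.1.

**Lemma 4.2.** *Every pair of distinct types $(a_0,a_1)$ of rank $j\ge1$ has a splitting in which each non-frozen bundle is of one of two kinds:*

- *Steady: its rank is at least $j$, and $\theta_0,\theta_1\le K/(K+1)$;*
- *Falling: its rank is $j-1$ and, for each $x$, either $\theta_x\le\frac12$ or $b_x$ is the ordinary twin of $b_{1-x}$.*

*Moreover, if $a_x$ is the ordinary twin of $a_{1-x}$, then every non-frozen bundle is steady and has $\theta_x\le\frac12$.*

*Proof.* Any nonnegative vector common to both sides of Equation (5.2) can be supplied by frozen bundles. Moreover, $\kappa\le\Delta$ always holds, so $\kappa_x\ge L^{-7}$ implies $\theta_x\le K/(K+1)$. The noise term contributes at least $L^{-5}$ to every entry of every $D_a$.

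**Twins.** Let $a_x=o$ and $a_{1-x}=h$. The vectors $D_o$ and $D_h$ agree on all ranks below $j$. We also have $D_o(b)\le D_h(b)$ for every $b\ne o$, because the hub term of $h$ exceeds the upward ladder term of $o$. Let $\delta_b=D_h(b)-D_o(b)$. By Equation (5.1),
$$\sum_{b\ne o}\delta_b=D_o(o)-D_h(o)\le P_o\le L^8\le D_h(o).$$

For each $b\ne o$ with $\delta_b>0$, create a bundle with
$$b_x=o,\qquad b_{1-x}=b,\qquad\kappa=\kappa_x=\delta_b,\qquad\kappa_{1-x}=L^{-7}.$$
These bundles are steady and have $\theta_x=\frac12$. After subtracting them, the two remainders are equal and nonnegative.

**Other pairs.** Below rank $j$, the vectors $D_{a_0}$ and $D_{a_1}$ can differ only in their ladder terms. For each $x$ such that $a_x$ has rank $j$, let $\sigma$ be the sheet of $a_x$. Create two bundles with $\kappa=L^4$ and
$$(b_x,b_{1-x})=(o_{j-1,\sigma},\,h_{j-1,\sigma}),\qquad(b_x,b_{1-x})=(h_{j-1,\sigma},\,h_{j,0}).$$
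In both, set $\kappa_y=L^4$ if $b_y$ is a hub and $\kappa_y=0$ otherwise. These bundles are falling.

The two bundles use exactly the downward ladder term of $a_x$. They also use $3L^4$ of the entry $h_{j-1,\sigma}$ on each side, and at most $2L^4$ of the entry $h_{j,0}$ on each side. The hub term provides $6L^4$ in each of these entries, which suffices even if both values of $x$ occur.

The two remainders now agree below rank $j$, have equal sums, and still contain the noise term. Create a bundle with $\kappa_0=\kappa_1=L^{-7}$ for each ordered pair of distinct types of rank at least $j$. This uses the same amount on both sides, and at most $8(L+1)L^{-7}\le L^{-5}$ of each entry. Finally, take any coupling of the masses that remain on ranks at least $j$. Its off-diagonal entries give the weights $\kappa$ of these steady bundles, and its diagonal is frozen. □

### 5.3.4 Proof of Theorem 4

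Fix an admissible tree $T$. Let $\ell_1=\lfloor L/2\rfloor$ and $\ell_i=\lceil\log w\rceil+7$ for $2\le i\le r+1$. Since $(r,w)$ is shallow, $\sum_i\ell_i\le L$.

**Cuts.** Give the root the pair $(o_{L,0},o_{L,1})$. Moving downwards, each child independently draws a bundle from the splitting of its parent's pair, with probability $(\kappa+\kappa_0+\kappa_1)/\Delta$. The child takes the pair and the weights of that bundle.

A non-frozen node joins $V_i$ as soon as its path from $V_{i-1}$ contains $\ell_i$ falling steps or $\ell_iK$ steps in total. The process stops at frozen nodes and at $V_{r+1}$.

A non-frozen node at which the process continues has seen fewer than $L$ falling steps and fewer than $R$ steps. Its pair thus has rank at least 1, so Lemma 4.2 applies. Such a node lies in the interior of $T$ and is unmarked under both of its types.

**Retention.** Consider a path from $V_{i-1}$ to $V_i$ and a value $x$. By Lemma 4.2, each falling step either has $\theta_x\le\frac12$, is followed by a steady step with $\theta_x\le\frac12$, or is the last step of the path. A path with $\ell_i$ falling steps therefore has retention at most $2^{1-\ell_i}$.

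Every steady step has $\theta_x\le K/(K+1)$, and $\frac12\le(K/(K+1))^2$. The same grouping of steps shows that a path of length $\ell_iK$ has retention at most $(K/(K+1))^{\ell_iK-1}\le2^{1-\ell_i}$. Hence we can take $\rho_i=2^{1-\ell_i}\le1/(64w)$.

**Simulation.** Broadcast a bit $x$ from the root, and give a node with pair $(b_0,b_1)$ and bit $y$ the type $b_y$. For each node at which the process stopped and each of its possible types, sample in advance the types of its descendants. Also sample the types outside $T$, and one uniform threshold for each pair that avoids $I$, which decides whether the pair is an edge. By Equation (5.2), the result has law $\Pr_{T,o_{L,x}}$.

Now fix all randomness except the instructions. Every mark, and the type of every vertex outside $I$, depends on at most one bit of $V_{r+1}$. Every bit of $\Gamma$ therefore depends on at most two such bits. By Theorem 3, the acceptance probabilities for $x=0$ and $x=1$ differ by at most
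$$2\cdot4^{-w}+16w\cdot2^{1-\ell_1}=O(2^{-L/4}).$$
Averaging over the fixed randomness and applying Lemma 4.1 proves the theorem. □

## 5.4 Defending Requires Polynomially Many Levels

### 5.4.1 Definition of the Task

**Records.** The *record* of a vertex consists of its name, its mark and its first $n$ neighbors, padded with its own name if necessary. Define $\mathrm{score}(u,v)$ to be:

- $1$ if $u$ has mark 0 and $v$ has mark 1;
- Otherwise $0$, if $v=u$ or $v$ is listed in the record of $u$;
- Otherwise $-1$.

Two tuples $U=(u_1,\dots,u_t)$ and $V=(v_1,\dots,v_t)$ are *linked* if $\sum_i\mathrm{score}(u_i,v_i)\ge qt/2$. A circuit of size $O(tn^2)$, independent of $\Gamma$, decides this from the strings $\alpha$ and $\beta$ formed by the records of $U$ and $V$. We take this circuit to consist of NOT gates and binary AND gates, with an AND gate as its output.

**Equations.** Introduce one variable over $\mathbb Z_4$ for each input and each gate, and an auxiliary variable for each AND gate. Let $S$ be the number of variables. We impose the following equations:

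- Each input variable equals the corresponding bit of $\alpha$ or $\beta$;
- $e_a+e_c=1$ for each gate $c=\neg a$;
- $e_a+e_b-2e_c-e_{\mathrm{aux}(c)}=0$ for each gate $c=a\wedge b$;
- The output variable equals 1.

Write this system as $He=(\alpha,\beta,c_0)$. It has a solution in $\{0,1\}^S$ if and only if $U$ and $V$ are linked.

For any right-hand side, the solutions in $\mathbb Z_4^S$ are parametrized by the values of the non-output AND gates, which we call *free digits*. Indeed, the equations then determine the inputs, the output, the NOT gates and the auxiliary variables, in that order.

**Generator.** Let $Q_0,\dots,Q_7$ be the eight points of $\{0,2,4\}^2\setminus\{(2,2)\}$ in cyclic order. A seed consists of a label, a tuple of $t$ vertices and the free digits.

- For label 0 and records $\alpha$, solve $H\xi=(-\alpha,0,0)$ and output the point $(Q_{2\xi_i+1})_{i\le S}$.
- For label 1 and records $\beta$, solve $H\xi'=(0,\beta,c_0)$ and output the point $(Q_{2\xi'_i})_{i\le S}$.

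Set $\varepsilon=S^{1/p}$. We have $m\le d=2S=O(L^{38})$. Item 1 of Theorem 1 holds because the two classes use points $Q_i$ of different parity.

**Lemma 1.1.** *Consider seeds of labels 0 and 1 with tuples $U$ and $V$. If they conflict under either criterion, then $U$ and $V$ are linked. Conversely, if $U$ and $V$ are linked, there is a bijection between their free digits such that corresponding seeds conflict under both criteria.*

*Proof.* The points $Q_{2\xi_i+1}$ and $Q_{2\xi'_i}$ are consecutive exactly when $\xi'_i-\xi_i\in\{0,1\}$. In that case they differ by 2 in a single coordinate. Otherwise they differ by 4 in some coordinate. Two examples are therefore within distance $2\varepsilon$ exactly when $\xi'-\xi\in\{0,1\}^S$, and their midpoint then belongs to $X$.

The first claim follows from $H(\xi'-\xi)=(\alpha,\beta,c_0)$. For the second, take a solution $e\in\{0,1\}^S$ and use the bijection $\xi\mapsto\xi+e$. □

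### 5.4.2 The Task Can Be Defended

Let $\sigma(u)$ be the sheet of $u$. Let $b(u)=1$ if $u$ is a hub or has an ordinary neighbor in the other sheet, and let $b(u)=0$ otherwise. Every edge between the sheets has an endpoint with $b=1$, so
$$\mathrm{score}(u,v)\le\bigl(b(u)-\sigma(u)\bigr)+\bigl(b(v)+\sigma(v)\bigr). \tag{5.3}$$

**Lemma 1.2.** *With probability at least $1-N^{-1/4}$, the graph and its types are good, meaning that:*

- *The types are balanced and all degrees are at most $n$;*
- *The average of $b$ is at most $q/8$;*
- *For all $j<L$ and $\sigma$, uniformly random vertices of types $o_{j,\sigma}$ and $o_{j+1,\sigma}$ can be coupled so that they are adjacent with probability at least $1-12/L^2$.*

*Proof.* Balance fails with probability $O(LN^{-1/3})$. Some degree exceeds $n$ with probability at most $N(eL^{12}/n)^n\le1/N$. For the other two properties, condition on balanced types.

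There are at most $2N/L^2$ hubs. Edges between ordinary vertices of different sheets come only from the noise term, so their expected number is at most $N/L^2$. By Chebyshev's inequality, there are at most $2N/L^2$ of them except with probability $L^2/N$. The average of $b$ is then at most $6/L^2\le q/8$.

Now consider the edges between the vertices of two consecutive ordinary types, and let $Y$ be either side. The degrees on $Y$ are independent binomial variables with a common mean $\mu\ge L^4/2$. By Chebyshev's inequality,
$$\sum_{u\in Y}|\deg u-\mu|\le2|Y|\sqrt\mu$$
except with probability $1/|Y|$. In that case, the endpoint in $Y$ of a uniformly random edge is within total variation distance $4/\sqrt\mu\le6/L^2$ of uniform. Coupling each endpoint of a random edge with a uniform vertex gives the last property. □

**Lemma 1.3.** *If the graph is good, then $\mathrm{OPT}\le2^{-L}$.*

*Proof.* Keep a seed of label 0 if the average of $b-\sigma$ on its tuple exceeds the average over all vertices by less than $q/8$. Keep a seed of label 1 if the same holds for $b+\sigma$. By Hoeffding's inequality, the fraction of discarded seeds is at most $\exp(-q^2t/128)\le2^{-L}$.

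By Equation (5.3), two kept tuples have average score below $2\cdot\frac q8+2\cdot\frac q8=\frac q2$, so they are not linked. By Lemma 1.1, the kept seeds are conflict-free. The output rule of Definition 5, applied to these seeds, succeeds on all of them. □

### 5.4.3 Shallow Defenses Fail

**Lemma 1.4.** *Let $(r,w)$ be shallow, and let $C_\omega$ be an $(r,w)$-circuit with input $\Gamma$ for each seed $\omega$. Suppose that $\{\omega:C_\omega(\Gamma)=1\}$ is conflict-free for every $\Gamma$. Then the expected density of this set is at most $\frac12+2^{-L/6}$.*

*Proof.* Arrange the ordinary types in the line
$$o_{L,0}\to o_{L-1,0}\to\dots\to o_{0,0}\to o_{0,1}\to\dots\to o_{L,1}.$$
Move each type one step along this line, leaving $o_{L,1}$ and the hubs fixed. This maps $\pi$ to the distribution $\pi'$ obtained from $\pi$ by transferring the mass of $o_{L,0}$ to $o_{L,1}$.

Fix a good graph. Let $\mu$ be the law of a uniform vertex whose type is drawn from $\pi$, and define $\mu'$ in the same way from $\pi'$. We couple $u\sim\mu$ with $v\sim\mu'$ according to the line. We use Lemma 1.2 for steps within a sheet, independent vertices for the step between the sheets, and $v=u$ for the fixed types. The expected score is at least $q-12/L^2\ge3q/4$.

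By Hoeffding's inequality, $t$ independent pairs form linked tuples $U$ and $V$ except with probability $\exp(-q^2t/32)\le2^{-L}$. Write $C_{y,U}$ for the circuit of the seed with label $y$, tuple $U$ and uniform free digits. By Lemma 1.1,
$$\Pr_{U\sim\mu^t}[C_{0,U}=1]+\Pr_{V\sim\mu'^t}[C_{1,V}=1]\le1+2^{-L}. \tag{5.4}$$

Let
$$\Lambda(V)=\prod_{i}\frac{\pi'(\tau(v_i))}{\pi(\tau(v_i))}\le2^t.$$
Since the types are balanced, the densities of $\mu^t$ and $\mu'^t$ with respect to the uniform law are $1$ and $\Lambda$, up to a factor $1+O(tN^{-1/4})$. We now average Equation (5.4) over the graph. For uniform $U$ and $V$, Lemma 1.2 gives
$$\mathbb E[C_{0,U}]+\mathbb E[\Lambda(V)\,C_{1,V}]\le1+2^{-L}+O(t2^tN^{-1/4}).$$

Fix the free digits and a tuple $V$ of distinct vertices. Weighting by $\Lambda(V)$ is the same as drawing the types of these vertices from $\pi'$ instead of $\pi$. We change them back to $\pi$ one at a time. By Theorem 4, each change alters the acceptance probability by at most $2^{-L/5}$. A tuple has a repeated vertex with probability at most $t^2/N$, so
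$$\mathbb E[\Lambda(V)\,C_{1,V}]\ge\mathbb E[C_{1,V}]-t2^{-L/5}-t^2/N.$$
Combining the last two inequalities proves the lemma. □

*Proof of Theorem 1.* Let $k=\lfloor L^{1/3}\rfloor$ and $s=2^k$, so that $s\ge d$. Let $\mathcal F$ be the set of defenses of level at most $k$ and size at most $s$. We have $|\mathcal F|\le2^{s^2}$. Fix one of the two criteria.

**From defenses to circuits.** The statement that a given vertex has a given record is a conjunction of literals of $\Gamma$. Each statement $G(\omega)=(x,y)$ is therefore a DNF with $2^{O(d)}$ terms.

On a fixed input, each output bit of a circuit in a defense is an OR, over the assignments to its wires, of an AND of checks of its gates. A generator gate is checked by one of the DNFs above. An attack gate is checked by an OR over outputs of a circuit of lower level, or by the negation of such an OR.

We build these subcircuits once for each possible input. For each $f\in\mathcal F$ and seed $\omega$, the statement that $f$ succeeds on $\omega$ is then computed by a $(3k+O(1),O(s))$-circuit.

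**Training.** The best defense may depend on $\Gamma$, so we let the circuit choose it. Draw $s^5$ seeds independently of $\Gamma$. Let $\hat f$ be the first defense in $\mathcal F$ with the largest number of successes on this sample.

For a fixed sample, any condition on the number of successes of one defense is a DNF in $s^5$ success bits. Selecting $\hat f$ and evaluating its success on $\omega$ therefore takes a $(3k+O(1),s^6)$-circuit. These parameters are shallow, and the seeds on which $\hat f$ succeeds are conflict-free. By Lemma 1.4, the expected robust accuracy of $\hat f$ is at most $\frac12+2^{-L/6}$.

For every $\Gamma$, Hoeffding's inequality and a union bound show that, except with probability $2^{-s}$, the sample estimates the accuracy of every $f\in\mathcal F$ within $1/(8s)$. Consequently,
$$\mathbb E_\Gamma\Bigl[\max_{f\in\mathcal F}\mathrm{accuracy}(f)\Bigr]\le\frac12+2^{-L/6}+\frac1{4s}+2^{-s}\le\frac12+\frac1{3s}.$$

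**Choice of the graph.** The maximum is always at least $\frac12$, because $\mathcal F$ contains the constant classifiers. By Markov's inequality, it exceeds $\frac12+\frac1s$ with probability at most $\frac13$. By Lemma 1.2, some good graph satisfies the bound $\frac12+\frac1s$ under both criteria.

Since $d=O(L^{38})$, the choice $\gamma=1/120$ gives $d^\gamma\le k$. This proves item 3. Item 2 follows from Lemma 1.3 and Theorem 2. □

### 5.4.4 Corollaries

**Corollary 1.1** (The Arms Race Lasts Polynomially Many Rounds). *On the tasks of Theorem 1, under the plain criterion:*

- *Every defense within the bounds of item 3 is fooled on at least a $\frac12-2^{-d^\gamma}$ fraction of the examples by a deterministic attack;*
- *Every deterministic attack is answered correctly on all but a $4\cdot2^{-d^\gamma}$ fraction of the examples by some defense.*

*Each response adds $O(1)$ levels and $\mathrm{poly}(d)$ size to its target. Starting from a constant classifier, these responses therefore defeat each other for $\Omega(d^\gamma)$ rounds.*

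*Proof.* The attack finds an adversarial example bit by bit, using attack gates. Item 3 gives its success rate.

Given an attack, let $n_y(z)$ be the number of seeds of label $y$ that it maps to $z$. The defense estimates $n_0(z)$ and $n_1(z)$ within a factor of 2 by approximate counting, and outputs the label with the larger estimate. It errs on at most $4\sum_z\min_yn_y(z)$ seeds. Every classifier fails on at least $\sum_z\min_yn_y(z)$ seeds, so the error is at most $4\,\mathrm{OPT}$. □

**Corollary 1.2** (Approximating Vertex Cover Requires Depth). *For infinitely many $M$, with $\ell=\lfloor(\log M)^\gamma\rfloor$, no $(\ell,2^\ell)$-circuit maps the adjacency matrix of every bipartite graph on $M$ vertices to a vertex cover of size within a factor $2^\ell$ of the minimum.*

*Proof.* Apply such a circuit to the conflict graph on the $M=2^m$ seeds, for which $\ell\le k$. Each adjacency bit is a DNF in $\Gamma$ with $2^{O(d)}$ terms. The complement of the output is conflict-free, so its expected density is at most $\frac12+2^{-L/6}$ by Lemma 1.4. By Lemma 1.3, however, its density is at least $1-2^{\ell-L}$ on every good graph. This contradicts Lemma 1.2. □

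# 6 Conclusion

We showed that, with black-box access to the data generator, the number of nested exact attacks needed for near-optimal robust classification is polynomial in the dimension. Iterated Counter-Attack confirms that attacks alone can produce a near-optimal defense. However, no fixed number of counter-attacks is enough, even for two classes that are trivial to separate in the absence of an attacker.

Two questions remain open. We did not optimize $\gamma$, and the exact exponent of the required depth is unknown. We also did not prove hardness for a defender that can read the code of a polynomial-size generator. Whether two-class robust classification is $PSPACE$-hard in that setting appears to need a different construction.
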